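# How Many Small Rotations Make Every Rotation? Tight Bounds for Sparse Orthogonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient training often represents an orthogonal weight matrix as a product of small rotations whose positions are fixed in advance. Expressing all of $SO(n)$ requires at least $n(n-1)/2$ angles. Specially wired networks attain this count, but the known guarantees for random and butterfly wirings exceed it by factors of $n\log n$ and $\log n$. We determine the correct order in both cases. For every $2\le b\le n/2$, the number of rotations on random sets of $b$ coordinates needed to express every rotation is $\Theta((n/b)^2+(n/b)\log n)$. For orthogonal butterfly matrices, it is $\Theta(n/\log n)$. Both upper bounds follow from one deterministic criterion. A network is exactly universal if it contains constantly many stretches of depth $O(n)$, in each of which every coordinate meets at least $3n/4$ others, in any order.

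## 1 Introduction

Neural networks use orthogonal and unitary matrices to stabilize recurrent dynamics (Arjovsky et al., 2016) and to adapt pretrained weights (Qiu et al., 2023). Dense orthogonal matrices are expensive to train, so they are often replaced by products of rotations that each act on a few coordinates. Two common wirings are butterflies (Jing et al., 2017; Dao et al., 2020; Liu et al., 2024) and random coordinate subsets (Qiu et al., 2025). A basic question is how many factors such a product needs before it loses no expressive power.

Counting dimensions gives a lower bound of $n(n-1)/2$ angles. Triangular and rectangular meshes attain it, because their wiring follows an elimination algorithm (Reck et al., 1994; Clements et al., 2016). Other wirings can simulate elimination too, but the simulation leaves most of their parameters unused. To our knowledge, it has remained open whether this loss is necessary.

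Our main result shows that the order of the rotations costs at most a constant factor, as long as the network mixes its coordinates at a linear depth. The table summarizes the consequences.

| One factor | Previous upper bound | This paper |
|---|---|---|
| Rotation on a random set of $b$ coordinates | $O(n\log n\,(n/b)^2)$ (Qiu et al., 2025) | $\Theta((n/b)^2+(n/b)\log n)$ |
| Orthogonal butterfly matrix | $O(n)$ (Dao et al., 2020) | $\Theta(n/\log n)$ |

We make three contributions:

- We give a combinatorial condition under which $O(n^2)$ plane rotations express every element of $SO(n)$ exactly.
- We find the optimal number of factors for random block wirings, as a joint function of the dimension and the block size.
- We show that butterfly networks become universal within a constant factor of the dimension count.

## 2 Analysis

We study products of plane rotations with prescribed positions and free angles.

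### 2.1 Network Model and Assumptions

A *layer* is a matching of the coordinates $\{1,\dots,n\}$. It applies a rotation, with its own trainable angle, to each matched pair. Equivalently, it implements $e^\Theta$ for any skew-symmetric $\Theta$ supported on the matching. A *network* is a finite sequence of layers, and it implements their product.

**Definition 1 (Universality).** A network is universal if every $U\in SO(n)$ equals this product for some choice of angles.

One extra sign flip then covers orthogonal matrices of determinant $-1$. Our only assumption concerns which coordinates meet.

**Definition 2 (Pass).** For $\Lambda\ge1$, a $\Lambda$-pass is a run of at most $\Lambda n$ consecutive layers in which every coordinate is matched with at least $3n/4$ distinct coordinates.

Pairs may repeat or be absent, and different passes may have different wirings.

### 2.2 Key result: Constantly Many Passes Suffice

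**Theorem 3.** *For every $\Lambda\ge1$ there are $R$ and $n_0$ such that, for $n\ge n_0$, every network containing $R$ disjoint $\Lambda$-passes is universal. This remains true when all angles are restricted to $[-n^{-2/5},n^{-2/5}]$.*

The passes contain at most $R\Lambda n^2/2$ angles, which is optimal up to a constant. Appendices A and B contain the proof.

**Proof sketch.** Every rotation is a product of two Haar-distributed rotations. Each of these splits into constantly many small rotations of uniformly random subspaces. It therefore suffices to reach *most* targets of this last kind, at a distance from the identity that does not shrink with $n$.

A single pass misses many directions. We recover them by arranging three passes as a commutator, with Gaussian angles in the middle pass. Reaching the target then becomes a fixed-point equation, which is a contraction as long as the angles obey certain operator-norm bounds. We extend the equation to a global contraction. Its solution is a Lipschitz function of Gaussian variables, and sign symmetry makes it centered. These two properties force the solution to obey the required bounds, so it also solves the original equation.

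#### 2.2.1 Some extremal cases

**Every pair meets once.** For even $n$, a round-robin tournament arranges all pairs in $n-1$ layers. Theorem 3 says that constantly many tournaments are universal, whatever their schedules.

**Many pairs never meet.** A fixed constant fraction of the pairs can be absent from the whole network. The Jacobian at zero then has corank $\Omega(n^2)$, yet small angles still reach every target.

**Fewer than half of the coordinates meet.** The constant $3/4$ cannot be lowered below $1/2$, since the network could then split into two halves that never interact.

## 3 Neural Network Parameterizations

We now apply Theorem 3 to wirings used in practice. For a set $S$ of coordinates, $SO(S)$ denotes the rotations that fix all coordinates outside $S$. Constants in this section are absolute, and $n$ is sufficiently large. The proofs are in Appendix C.

We begin with the two random wirings of Qiu et al. (2025).

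**Corollary 4 (Random blocks).** *Let $2\le b\le n/2$, let $S_1,S_2,\dots$ be independent uniform $b$-subsets, and put*
$$L^*=(n/b)^2+(n/b)\log n .$$
*With probability $1-O(n^{-1/2})$, the equality $SO(S_1)\cdots SO(S_L)=SO(n)$ holds for $L\ge CL^*$ and fails for $L\le L^*/8$.*

**Corollary 5 (Random partitions).** *Let $b\ge2$ divide $n$. Let each factor be an arbitrary block-diagonal rotation for an independent uniform partition into blocks of size $b$. With probability $1-e^{-\Omega(n)}$, $Cn/b$ factors express all of $SO(n)$. Fewer than $(n-1)/(b-1)$ factors never do.*

For the third wiring, let $n=b^d$ and write each coordinate as a string of $d$ digits. Stage $t$ of a *radix-$b$ butterfly network* applies an arbitrary rotation to each block of $b$ coordinates that differ only in digit $t \bmod d$.

**Corollary 6 (Butterflies).** *For every prime power $b$ and every $d\ge2$, the number of stages needed to express all of $SO(n)$ is $\Theta(n/b)$.*

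For $b=2$, a run of $\log_2 n$ stages is an orthogonal butterfly matrix, so $\Theta(n/\log n)$ such matrices are necessary and sufficient. By the singular value decomposition, every real $n\times n$ matrix is a product of $O(n/\log n)$ orthogonal butterflies and one diagonal matrix. The case $d=2$ gives the wiring of Monarch matrices (Dao et al., 2022).

## 4 Discussion

Several works compare the parameter count of an orthogonal or unitary network with the dimension of the group. Frerix and Bruna (2019) prove approximation lower bounds for products of plane rotations. Kiani et al. (2020) observe numerically that gradient descent learns unitaries once the two numbers agree. You et al. (2022) prove convergence for quantum circuits with dense frozen Haar layers. Wiedmann et al. (2025) distinguish surjectivity of a product of exponentials from surjectivity of its Jacobian. Our results concern the first kind of surjectivity, and they use no dense frozen layers.

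**Comparison to Qiu et al. (2025).** Their universality bound for random blocks exceeds the dimension count by a factor of order $n\log n$. Corollary 4 removes this factor whenever $b=O(n/\log n)$. For larger blocks, the remaining excess is unavoidable because every coordinate must be touched. Our construction chooses its angles with all the subsets known in advance.

**Comparison to Dao et al. (2020) and Liu et al. (2024).** Their universality statements use constantly many butterflies for each Householder reflection, and hence $O(n^2\log n)$ parameters. Our schedule makes the pairs meeting at successive stages distinct, so every stage contributes.

**Comparison to random walks on $SO(n)$.** With $b=2$ and uniform angles, the random block product is Kac's walk. Oliveira (2009) proved Wasserstein mixing in $O(n^2\log n)$ steps by a contracting coupling. Pillai and Smith (2018) combined such a coupling with local inversion. Contracting to a polynomially small error takes logarithmically many passes. We avoid this cost by inverting at a constant radius in operator norm.

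**Origins of the tools.** Lemma 8 is a discrete rough-path estimate in the manner of Lyons (1998) and Davie (2008). The iterated Gaussian comparison in Lemma 9 follows the method of Adamczak and Wolff (2015). The moment argument for tensor sums in Lemma 10 follows Pisier (2012). Generating missing directions by commutators is classical in control theory.

### 4.1 Limitations and Future work

Our constants are large and we have not computed them. We do not know whether $(1+o(1))\,n(n-1)/2$ parameters suffice for butterflies or small random blocks. The theorem concerns representation and gives no guarantee for gradient descent. It would also be useful to find the optimal size when the target is prescribed on only a few input vectors.

## A Proof of the Key Result (Section 2)

We write $\|\cdot\|$ for the operator norm, $\mathfrak{so}(n)$ for the skew-symmetric matrices, $[X,Y]=XY-YX$, and $\operatorname{skew}X=(X-X^\top)/2$. Matrix spaces carry the Frobenius inner product, and Lipschitz constants refer to it. A *mask* sets a fixed set of entries to zero. The letter $C$ denotes absolute constants.

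**Recall Theorem 3.** *For $n\ge n_0(\Lambda)$, any $R(\Lambda)$ disjoint $\Lambda$-passes express all of $SO(n)$ with angles of magnitude at most $n^{-2/5}$.*

**Proof outline.** We first deduce the theorem from a local statement, Proposition 7. Section A.1 states three lemmas, and Section A.2 derives the proposition from them. The deterministic lemma is proved in Section A.3 and the two probabilistic lemmas in Appendix B.

All layers outside the passes are set to the identity. The *reachable set* of a group of passes is the compact set of products they implement with angles of magnitude at most $n^{-2/5}$.

A *$\delta$-small subspace rotation* is a random matrix
$$V=Q\begin{pmatrix}O&0\\0&I_{n-m}\end{pmatrix}Q^\top ,$$
where $m\le n/4$, $Q$ is Haar on $O(n)$, and $O\in SO(m)$ is an independent random matrix with $\|O-I\|\le\delta$. Its law is invariant under orthogonal conjugation. Goldfarb et al. (2024) use random matrices of this form, with a Haar inner block, to model task similarity.

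**Proposition 7.** *For every $\Lambda$ there are $K$, $\delta>0$ and $C_*$ with the following property. Let $\mathcal R$ be the reachable set of $3K$ successive $\Lambda$-passes, and let $V$ be a $\delta$-small subspace rotation. There is a deterministic $F_0\in SO(n)$, depending on the passes and the law of $V$, such that*
$$\Pr(VF_0\in\mathcal R)\ge1-C_*/n .$$

**Proof of Theorem 3.** A Haar element o $SO(n)$ has the law of $QU_0Q^\top$, where $U_0$ is its normal form and $Q$ is an independent Haar element of $O(n)$. The normal form consists of rotations in $\lfloor n/2\rfloor$ coordinate planes. For $n\ge40$, divide these planes into five groups, each of total dimension at most $n/4$.

Let $s=\lceil\pi/\delta\rceil$, and write each group's rotation as the $s$-th power of a rotation with angles at most $\delta$. This represents a Haar element as a product of $5s$ dependent $\delta$-small subspace rotations.

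Fix a target $U_*$. If $U$ is Haar, then so is $U^\top U_*$. Factor each of these two matrices by sampling its factors conditionally on their product. We obtain $V_1,\dots,V_M$, with $M=10s$, such that $V_1\cdots V_M=U_*$ almost surely. Their marginal laws $\nu_1,\dots,\nu_M$ do not depend on $U_*$.

Take $R=3KM$ and divide the passes into $M$ successive groups. By Proposition 7, group $j$ reaches a set $\mathcal V_jF_j$ with $\nu_j(\mathcal V_j)\ge1-C_*/n$. Let $\widetilde{\mathcal V}_j$ be the conjugate of $\mathcal V_j$ by $F_1\cdots F_{j-1}$, which has the same $\nu_j$-measure. The network reaches
$$\mathcal V_1F_1\cdots\mathcal V_MF_M=\widetilde{\mathcal V}_1\cdots\widetilde{\mathcal V}_M\,F_1\cdots F_M .$$
For $n>MC_*$, a union bound shows that, with positive probability, $V_j\in\widetilde{\mathcal V}_j$ for all $j$. Hence every $U_*$ lies in $\widetilde{\mathcal V}_1\cdots\widetilde{\mathcal V}_M$, and the displayed set is $SO(n)$. ∎

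### A.1 Three lemmas

Fix a $\Lambda$-pass. Add empty layers so that its length $T\le2\Lambda n$ is a power of two. Keep only the first occurrence of each pair, and let $t_{ij}=t_{ji}$ be its layer.

For a matrix $X$ and a set $J$ of layers, let $X_J$ retain the entries with $t_{ij}\in J$, and write $X_t=X_{\{t\}}$. Define
$$B_J(X,Y)=\sum_{s,t\in J,\ s<t}X_sY_t .$$
If $\Theta\in\mathfrak{so}(n)$ is supported on the pairs of the pass, the pass implements
$$F(\Theta)=e^{\Theta_1}\cdots e^{\Theta_T}.$$

Let $\operatorname{size}(\Theta)$ be the least $\gamma\ge0$ for which the following hold on every dyadic interval $J\subseteq\{1,\dots,T\}$, with $r_J=\gamma(|J|/T)^{2/5}$:

- **(S1)** $\|\Theta_J\|\le r_J$.
- **(S2)** $\|B_J(\Theta,\Delta)\|_F$ and $\|B_J(\Delta,\Theta)\|_F$ are at most $r_J\|\Delta_J\|_F$ for every matrix $\Delta$.
- **(S3)** $\|B_J(\Theta,\Theta)\|\le r_J^2$.

Note that $\operatorname{size}(c\Theta)=|c|\operatorname{size}(\Theta)$ and $\|\Theta\|\le\operatorname{size}(\Theta)$. Since $T\ge3n/4$, condition (S1) on single layers shows that a size of at most $1/2$ forces all angles to be at most $n^{-2/5}$ in magnitude.

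**Lemma 8 (Linearization).** *There is an absolute $\gamma_0\in(0,1/2]$ with the following property. Put $N(\Theta)=F(\Theta)-I-\Theta$. If $\Theta$ and $\Theta'$ have size at most $\gamma\le\gamma_0$, then*
$$\|N(\Theta)\|\le C\gamma^2,\qquad \|N(\Theta)-N(\Theta')\|_F\le C\gamma\|\Theta-\Theta'\|_F .$$

Let $\mathcal D$ be the group of diagonal sign matrices. Conjugation by $D\in\mathcal D$ commutes with masks and with $F$, and it preserves size.

Let $Z$ be a standard Gaussian vector in a Euclidean space on which $\mathcal D$ acts by linear isometries. A random element $\phi(Z)$ of $\mathfrak{so}(n)$ is *$\kappa$-tame* if $\phi$ is $(\kappa/\sqrt n)$-Lipschitz and *equivariant*, meaning that $\phi(Dz)=D\phi(z)D$.

**Lemma 9 (Tame matrices have small size).** *There is $C_\Lambda\ge1$ such that the following holds. A $\kappa$-tame matrix $\Theta$ satisfies $\|\Theta\|\le C_\Lambda\kappa$ with probability at least $1-1/n$. If it is supported on a $\Lambda$-pass, then $\operatorname{size}(\Theta)\le C_\Lambda\kappa$ with probability at least $1-1/n$.*

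Let $G_1,\dots,G_K$ be independent skew-symmetric matrices with independent $N(0,1/n)$ entries above the diagonal. We identify a graph with the mask that retains its edges.

**Lemma 10 (Commutators cover every direction).** *For $k\le K$, let $P_k$ and $P_k'$ be graphs with minimum degrees at least $n/2$ and $3n/4$, respectively. Put $g_k=P_k'G_k$, and define an operator on $\mathfrak{so}(n)$ by*
$$\mathcal A_g\,y=\frac1K\sum_{k=1}^K\big[P_k[g_k,y],\,g_k\big].$$
*Then $\mathcal M=\mathbb E\mathcal A_g$ multiplies each entry by a number in $[1/2,2]$, and $\mathbb E\|\mathcal A_g-\mathcal M\|\le C/\sqrt K$.*

### A.2 Proof of Proposition 7

Put $C_0=6C_\Lambda$ and $C_1=16C_0C_\Lambda$. We will choose $K$ large, then $\varepsilon$ small, and finally $\delta=\varepsilon^3/8$. These choices depend only on $\Lambda$.

**Step 1: The construction.** Group the passes into $K$ successive triples, implementing maps $F_k^-,F_k^0,F_k^+$. Let $P_k'$ be the graph of the middle pass and $P_k$ the intersection of the graphs of the two outer passes. They satisfy the degree assumptions of Lemma 10.

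For now, regard $x=(g_1,\dots,g_K,y)$ as a deterministic variable, with $g_k\in P_k'\mathfrak{so}(n)$ and $y\in\mathfrak{so}(n)$. We write $|\cdot|$ for the Euclidean norm of a tuple of matrices. Set $h_k=P_k[g_k,y]$ and
$$\mathcal F(g,y)=\prod_{k=1}^K F_k^-\!\big(\varepsilon^2h_k/K\big)\;F_k^0(\varepsilon g_k)\;F_k^+\!\big(-\varepsilon^2h_k/K\big).$$

Let $\Omega$ be the set of $x$ such that:

- $\|y\|\le C_1$;
- each $g_k$ has size at most $C_1$ in its pass;
- each $h_k$ has size at most $C_1$ in both of its passes;
- $\|\mathcal A_g-\mathcal M\|\le1/12$.

This set is invariant under $\mathcal D$. If $\varepsilon C_1\le\gamma_0$, then $\mathcal F(g,y)\in\mathcal R$ on $\Omega$.

**Step 2: Expansion on $\Omega$.** For a matrix-valued function $f$ on $\Omega$, consider the norm $\sup_\Omega\|f\|+\operatorname{Lip}_\Omega(f)$, which is submultiplicative. In this step, $O(\cdot)$ refers to this norm, with constants depending only on $K$ and $\Lambda$.

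The functions $g_k$ and $h_k$ are $O(1)$. Lemma 8 gives
$$W_k:=F_k^0(\varepsilon g_k)=I+\varepsilon g_k+O(\varepsilon^2),\qquad F_k^\mp(\pm\varepsilon^2h_k/K)=I\pm\varepsilon^2h_k/K+O(\varepsilon^4).$$
Thus the $k$-th triple equals $W_k+\varepsilon^3[h_k,g_k]/K+O(\varepsilon^4)$. Since $\mathcal F(g,0)=W_1\cdots W_K$, we obtain
$$\mathcal F(g,y)\mathcal F(g,0)^\top=I+\varepsilon^3\mathcal A_g\,y+O(\varepsilon^4).\tag{1}$$

Define the equivariant map
$$\Psi(g,y)=\mathcal My-\varepsilon^{-3}\operatorname{skew}\big(\mathcal F(g,y)\mathcal F(g,0)^\top\big)=(\mathcal M-\mathcal A_g)y+O(\varepsilon).$$
For two points $(g,y)$ and $(g',y')$ of $\Omega$,
$$(\mathcal A_g-\mathcal A_{g'})y'=\frac1K\sum_k\Big(\big[P_k[g_k-g_k',y'],g_k\big]+[h_k',g_k-g_k']\Big).$$
By Cauchy–Schwarz, this has Frobenius norm at most $6C_1^2K^{-1/2}|g-g'|$. Therefore
$$\operatorname{Lip}_\Omega(\Psi)\le\tfrac1{12}+6C_1^2K^{-1/2}+C_{K,\Lambda}\,\varepsilon .$$

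Choose $K$ so that the second term is at most $1/12$ and the expectation in Lemma 10 is at most $1/24$. Then choose $\varepsilon\le\gamma_0/C_1$ so that the third term is at most $1/12$ and the matrix in (1) is within operator distance $1/2$ of $I$.

By Kirszbraun's theorem, $\Psi$ extends to a $\frac14$-Lipschitz map from the whole space to $\mathfrak{so}(n)$. Averaging over $\mathcal D$ gives an equivariant $\frac14$-Lipschitz extension $\widetilde\Psi$.

**Step 3: A tame version of the target.** Let $\operatorname{clip}_c$ replace all singular values above $c$ by $c$. It is the Euclidean projection onto an operator-norm ball. Hence it is 1-Lipschitz, commutes with orthogonal multiplication and preserves skew symmetry.

Condition on $O$. Let $H$ be a standard Gaussian $n\times m$ matrix, with $\mathcal D$ acting on the left. The matrix $\Phi=H(H^\top H)^{-1/2}$ is a uniform orthonormal frame, so we may take $V=I+\Phi(O-I)\Phi^\top$. Put
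$$\widetilde\Phi=\operatorname{clip}_1(4H/\sqrt n),\qquad a=\varepsilon^{-3}\,\widetilde\Phi\,(\operatorname{skew}O)\,\widetilde\Phi^\top .$$
The matrix $a$ is 1-tame, because $8\delta\varepsilon^{-3}=1$.

We have $\Pr(s_{\min}(H)\le\sqrt n-\sqrt m-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt n/4$ shows that, outside an event of probability at most $e^{-n/32}$, we have $\widetilde\Phi=\Phi$ and
$$\varepsilon^3a=\operatorname{skew}V.\tag{2}$$

**Step 4: Solving the extended equation.** Now let $g_k=P_k'G_k$, independently of $H$ and $O$. Let $Z$ collect the standardized Gaussian entries of the $G_k$ and of $H$. The map $Z\mapsto g$ is $\sqrt{2/n}$-Lipschitz.

Since $\|\mathcal M^{-1}\|\le2$, the contraction principle gives a unique solution of
$$y=\mathcal M^{-1}\big(a+\widetilde\Psi(g,y)\big).\tag{3}$$
Uniqueness makes the solution equivariant. Subtracting two instances of (3) gives
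$$\|y-y'\|_F\le4\|a-a'\|_F+|g-g'| .$$
Thus $y$ is 6-tame.

By Lemma 9, each of the bounds $\|y\|\le C_0$ and $\operatorname{size}(g_k)\le C_0$ fails with probability at most $1/n$. When they hold, $h_k$ equals
$$P_k\big[\operatorname{clip}_{C_0}g_k,\ \operatorname{clip}_{C_0}y\big].$$
This last matrix is $16C_0$-tame. In each outer pass, its size therefore exceeds $C_1$ with probability at most $1/n$.

Hence (2) and the first three conditions defining $\Omega$ hold outside an event of probability at most
$$p_n=(3K+1)/n+e^{-n/32}.$$
This remains true after averaging over $O$. The fourth condition depends only on $g$, and by Markov's inequality it has probability at least $1/2$. We can therefore fix a value of $g$ for which, with probability at least $1-2p_n$ over $(H,O)$, equation (2) holds and $(g,y)\in\Omega$.

**Step 5: Returning to the original equation.** Put $F_0=\mathcal F(g,0)$. On the event just described, $\widetilde\Psi(g,y)=\Psi(g,y)$, so (2) and (3) give
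$$\operatorname{skew}\big(\mathcal F(g,y)F_0^\top\big)=\operatorname{skew}V .$$
An orthogonal matrix at distance less than 1 from $I$ equals $A+(I+A^2)^{1/2}$, where $A$ is its skew part. This applies to both $V$ and $\mathcal F(g,y)F_0^\top$. Hence $VF_0=\mathcal F(g,y)\in\mathcal R$. ∎

### A.3 Proof of Lemma 8

For a dyadic interval $J$, define
$$W_J=\prod_{t\in J}e^{\Theta_t},\qquad \Xi_J=B_J(\Theta,\Theta)+\tfrac12\sum_{t\in J}\Theta_t^2,\qquad A_J=I+\Theta_J+\Xi_J,\qquad E_J=W_J-A_J .$$
Primes denote the same quantities for $\Theta'$, and $\Delta=\Theta-\Theta'$. Since $\Xi_J=\frac12\Theta_J^2+\operatorname{skew}B_J(\Theta,\Theta)$, conditions (S1)–(S3) give
$$\|\Xi_J\|\le\tfrac32r_J^2,\qquad\|\Xi_J-\Xi_J'\|_F\le3r_J\|\Delta_J\|_F.\tag{4}$$

Let $J_1,J_2$ be the two halves of $J$, in order. Then $\Xi_J=\Xi_{J_1}+\Xi_{J_2}+\Theta_{J_1}\Theta_{J_2}$, and therefore
$$E_J=E_{J_1}W_{J_2}+A_{J_1}E_{J_2}+\big(\Theta_{J_1}\Xi_{J_2}+\Xi_{J_1}\Theta_{J_2}+\Xi_{J_1}\Xi_{J_2}\big).\tag{5}$$
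We prove by induction that, for a large absolute constant $C_2$,
$$\|E_J\|,\|E_J'\|\le C_2r_J^3,\qquad\|E_J-E_J'\|_F\le C_2r_J^2\|\Delta_J\|_F.\tag{6}$$
Choose $\gamma_0$ so that $C_2\gamma_0\le1/100$. For a single layer, (6) follows from the exponential series.

For the first bound, use $\|W_{J_2}\|=1$ and $\|A_{J_1}\|\le1+\|E_{J_1}\|\le1.01$. Equation (5) gives
$$\|E_J\|\le\big(2.01\cdot2^{-6/5}C_2+C\big)r_J^3\le(0.9\,C_2+C)r_J^3 .$$

For the second bound, subtract the two versions of (5). By (4) and the induction hypothesis, $\|W_{J_2}-W_{J_2}'\|_F$ and $\|A_{J_1}-A_{J_1}'\|_F$ are at most $5\|\Delta_J\|_F$. These differences multiply matrices of norm at most $C_2r_J^3\le r_J^2$. The parenthesized term in (5) changes by at most $Cr_J^2\|\Delta_J\|_F$.

Each pair occurs only once, so $\|\Delta_{J_1}\|_F+\|\Delta_{J_2}\|_F\le\sqrt2\|\Delta_J\|_F$. Consequently,
$$\|E_J-E_J'\|_F\le\big(1.01\cdot2^{1/2-4/5}C_2+C\big)r_J^2\|\Delta_J\|_F\le(0.9\,C_2+C)r_J^2\|\Delta_J\|_F .$$
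Taking $C_2\ge10C$ closes the induction. For the full interval, $N(\Theta)=\Xi_J+E_J$, so (4) and (6) prove the lemma. ∎

## B Gaussian Estimates

Put $q=2\lceil\log n\rceil$ and $\|X\|_{(q)}=(\mathbb E\|X\|^q)^{1/q}$. The matrices $\Gamma,\Gamma',\Gamma_k,\Gamma_k'$ are independent and $n\times n$, with independent $N(0,1/n)$ entries. We use three facts.

**Fact 11 (Pisier, 1986, Theorem 2.2).** Let $Z,Z'$ be independent standard Gaussian vectors. Let $f$ be a locally Lipschitz map into a finite-dimensional space, with $f(Z)$ integrable. For every nonnegative convex $\psi$,
$$\mathbb E\,\psi\big(f(Z)-\mathbb Ef(Z)\big)\le\mathbb E\,\psi\big(\tfrac\pi2\,\mathrm df(Z)Z'\big).$$

**Fact 12.** If a mask $P$ retains at most $k$ entries in each row and column, then
$$\|P\Gamma\|_{(q)}\le C\big(\sqrt k+\sqrt{\log n}\big)/\sqrt n .$$
The bound for the expected norm is Theorem 3.1 of Bandeira and van Handel (2016). Gaussian concentration extends it to the $q$-th moment.

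**Fact 13.** Let $X$ be a square matrix of order at most $n^2$, whose entries are polynomials with nonnegative coefficients in independent centered Gaussians. If $X'$ is obtained by deleting monomials, then $\|X'\|_{(q)}\le e\|X\|_{(q)}$.

Indeed, all mixed moments of these Gaussians are nonnegative, so
$$\mathbb E\|X'\|^q\le\mathbb E\operatorname{tr}(X'X'^\top)^{q/2}\le\mathbb E\operatorname{tr}(XX^\top)^{q/2}\le n^2\,\mathbb E\|X\|^q .$$

### B.1 Proof of Lemma 9

Equivariance makes $\mathbb E\Theta$ commute with $\mathcal D$. It is thus both diagonal and skew-symmetric, and so it is zero.

Given $Z$, the matrix $\mathrm d\phi(Z)Z'$ is a centered Gaussian with covariance at most $\kappa^2/n$ times the identity. Adding a suitable independent centered Gaussian gives it the law of $\kappa\Gamma$. Fact 11 and Jensen's inequality therefore show that, for every linear matrix map $\mathcal L$,
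$$\|\mathcal L\Theta\|_{(q)}\le2\kappa\|\mathcal L\Gamma\|_{(q)}.\tag{7}$$
In particular, $\|\Theta\|_{(q)}\le C\kappa$.

Now suppose that $\Theta$ is supported on a pass. Fix a dyadic interval $J$ and put $\rho=(|J|/T)^{2/5}$. Any mask of $\Gamma_J$ retains at most $|J|$ entries per row and column. Since $T\le2\Lambda n$ and $\rho\ge T^{-2/5}$, Fact 12 gives
$$\|P\Gamma_J\|_{(q)}\le C\sqrt\Lambda\,\rho\qquad\text{for every mask }P.\tag{8}$$
Together with (7), this bounds the $q$-th moment in (S1).

For (S2), column $j$ of $B_J(\Theta,\Delta)$ equals $M^{(j)}\Delta_Je_j$, where
$$M^{(j)}_{ki}=\Theta_{ki}\,\mathbf 1\{t_{ki},t_{ij}\in J,\ t_{ki}<t_{ij}\}.$$
Thus $\|B_J(\Theta,\Delta)\|_F\le\max_j\|M^{(j)}\|\,\|\Delta_J\|_F$. Each $M^{(j)}$ is a mask of $\Theta_J$, so (7) and (8) apply. The same argument on rows handles $B_J(\Delta,\Theta)$.

For (S3), the mean of $B_J(\Theta,\Theta)$ is diagonal by equivariance. Its diagonal entries vanish because $t_{ki}=t_{ik}$, so the mean is zero. Apply Fact 11 and the same covariance comparison, and then apply (7) conditionally on $\Gamma$:
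$$\|B_J(\Theta,\Theta)\|_{(q)}\le2\kappa\|B_J(\Gamma,\Theta)+B_J(\Theta,\Gamma)\|_{(q)}\le8\kappa^2\|B_J(\Gamma,\Gamma')\|_{(q)} .$$
The matrix $B_J(\Gamma,\Gamma')$ is obtained from $\Gamma_J\Gamma_J'$ by deleting monomials. By Fact 13 and (8), the right side is at most $C\Lambda\kappa^2\rho^2$.

We have bounded the $q$-th moments of at most $C\Lambda n^2$ matrix norms. Each norm exceeds $u$ times its bound with probability at most $u^{-q}\le n^{-2\log u}$. A union bound, with a sufficiently large $u=u(\Lambda)$, completes the proof. ∎

### B.2 Proof of Lemma 10

Write $\operatorname{ad}_gy=[g,y]$. For skew-symmetric $g$ this operator is skew-adjoint, and
$$K\mathcal A_g=-\sum_k\operatorname{ad}_{g_k}P_k\operatorname{ad}_{g_k}.$$

**The mean.** Put $e_i\wedge e_j=e_ie_j^\top-e_je_i^\top$. These matrices carry distinct characters of $\mathcal D$, and $\mathcal M$ commutes with $\mathcal D$. Hence $\mathcal M$ is diagonal in this basis. Moreover,
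$$[g,e_i\wedge e_j]=\sum_{l\ne i,j}\big(g_{li}\,e_l\wedge e_j+g_{lj}\,e_i\wedge e_l\big).$$
The corresponding eigenvalue of $\mathcal M$ is therefore the average over $k$ of
$$\frac1n\Big(\#\{l:\ li\in P_k',\ lj\in P_k\}+\#\{l:\ lj\in P_k',\ li\in P_k\}\Big).$$
By the degree assumptions, each count lies between $n/4$ and $n$.

**The fluctuation.** Let $g'$ be an independent copy of $g$. Fact 11 gives
$$K\,\mathbb E\|\mathcal A_g-\mathcal M\|\le\pi\,\mathbb E\Big\|\sum_k\operatorname{ad}_{g_k}P_k\operatorname{ad}_{g_k'}\Big\| .$$
Regard the last operator as acting on all $n\times n$ matrices. Substitute $G_k=(\Gamma_k-\Gamma_k^\top)/\sqrt2$, do the same for the independent copy, and expand the commutators. This produces sixteen operators.

By Fact 13, removing all masks from one of these operators costs at most a factor $e$. Its norm then has the law of $\|\sum_k\Gamma_k\Gamma_k'\|$ if both multiplications act on the same side, and of $\|\sum_k\Gamma_k\otimes\Gamma_k'\|$ otherwise.

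The first sum has the law of $(\sum_k\Gamma_k\Gamma_k^\top)^{1/2}\Gamma'$, so its $\|\cdot\|_{(q)}$ norm is at most $C\sqrt K$.

Call the second sum $X$. For $\mathbf k\in\{1,\dots,K\}^q$, put
$$\mu(\mathbf k)=\mathbb E\operatorname{tr}\big(\Gamma_{k_1}\Gamma_{k_2}^\top\cdots\Gamma_{k_{q-1}}\Gamma_{k_q}^\top\big).$$
Nonnegativity of Gaussian moments and Hölder's inequality give $0\le\mu(\mathbf k)\le nC^q$. Since $\sum_k\Gamma_k$ has the law of $\sqrt K\,\Gamma$, we also have $\sum_{\mathbf k}\mu(\mathbf k)\le nC^qK^{q/2}$. Hence
$$\mathbb E\operatorname{tr}(XX^\top)^{q/2}=\sum_{\mathbf k}\mu(\mathbf k)^2\le n^2C^{2q}K^{q/2}.$$
Taking $q$-th roots bounds $\|X\|_{(q)}$ by an absolute constant times $\sqrt K$. ∎

## C Proofs for the Parameterizations (Section 3)

We use two observations.

**Splitting blocks into layers.** In each block of size at most $b$, label the coordinates injectively by $\mathbb Z_b$, and color each pair by the sum of its labels. Every color class is a matching. Any product of the resulting $b$ layers is a rotation within the blocks.

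**Counting partners.** Suppose that a coordinate meets independent uniform sets of other coordinates, with sizes summing to at least $4n$. If it has fewer than $3n/4$ distinct partners, then it avoids some set of $\lceil n/5\rceil$ others. This has probability at most
$$2^n(4/5)^{4n}\le0.82^n.\tag{9}$$

### C.1 Proof of Corollary 4

**Upper bound.** Group the blocks into rounds of $u=\lfloor n/(2b)\rfloor\ge n/(4b)$ blocks. Within a round, remove from each block all coordinates that belong to earlier blocks. The remaining cells are disjoint. A given pair lies in one cell with probability at least
$$\frac{b(b-1)}{n(n-1)}\sum_{k=1}^u\Big(1-\frac{2(k-1)b}n\Big)\ge\frac{b(b-1)}{n(n-1)}\cdot\frac u2 .$$
Thus each coordinate has at least $b/16$ cellmates in expectation.

Put $w=\min\{b,\lfloor n/(2\log n)\rfloor\}$. Split the cells into $b$ layers using uniformly random labels, and keep $w$ of these layers uniformly at random. The resulting graph has a permutation-invariant law. Each degree lies in $[0,w]$ and has mean at least $w/16$.

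Consider $\lceil128n/w\rceil$ rounds. By Chernoff's inequality, the degrees of a fixed coordinate sum to at least $4n$, except with probability at most $e^{-n/w}\le n^{-2}$. Given these degrees, its partner sets are independent and uniform, so (9) applies. The rounds therefore form a $129$-pass with probability $1-O(1/n)$.

Theorem 3 needs $R(129)$ such passes, which use $O(n^2/(bw))=O(L^*)$ blocks. Any further blocks are set to the identity.

**Lower bound.** If $L\le L^*/8$, then either $L<(n/b)^2$ or $L\le\frac n{4b}\log n$. In the first case, $L\binom b2<\binom n2$, so the product has measure zero.

In the second case, the expected number of untouched coordinates is $n(1-b/n)^L\ge\sqrt n$. The events that different coordinates are untouched are pairwise negatively correlated. By Chebyshev's inequality, some coordinate is untouched with probability at least $1-n^{-1/2}$. ∎

### C.2 Proof of Corollary 5

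Split $\lceil4n/(b-1)\rceil$ successive factors into layers, for a total depth of at most $9n$. By (9) and a union bound over coordinates, they form a $9$-pass with probability at least $1-n\,0.82^n$. Theorem 3 gives the upper bound. Each factor has dimension $n(b-1)/2$, which gives the lower bound. ∎

### C.3 Proof of Corollary 6

The lower bound is again the dimension count. For the upper bound, we relabel the coordinates using a maximal-length shift register.

Let $\alpha$ generate the multiplicative group of $\mathbb F_n$, and let $\operatorname{Tr}:\mathbb F_n\to\mathbb F_b$ be the field trace. For $v\in\mathbb F_n$, define a coordinate $\operatorname{pos}_t(v)$ by setting its digit $s\bmod d$ to $\operatorname{Tr}(\alpha^sv)$, for $t\le s<t+d$. This is a bijection, because $\alpha^t,\dots,\alpha^{t+d-1}$ is a basis over $\mathbb F_b$.

The positions $\operatorname{pos}_t(v)$ and $\operatorname{pos}_{t+1}(v)$ differ only in digit $t\bmod d$. Stage $t$ can therefore implement a signed permutation $\Pi_t$ that sends $e_{\operatorname{pos}_{t+1}(v)}$ to $\pm e_{\operatorname{pos}_t(v)}$. The signs are chosen to give determinant one in each block.

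Write an arbitrary stage matrix as $Y_t\Pi_t$, and put $\Sigma_t=\Pi_0\cdots\Pi_{t-1}$. The product of $L$ stages is
$$\Big(\prod_{t=0}^{L-1}\Sigma_tY_t\Sigma_t^\top\Big)\Sigma_L .$$
The fixed factor $\Sigma_L$ does not affect universality. Label the coordinates by $\mathbb F_n$ through $\operatorname{pos}_0$. Then $\Sigma_tY_t\Sigma_t^\top$ is an arbitrary block rotation, in which $v$ and $v'$ share a block exactly when
$$\operatorname{Tr}\big(\alpha^s(v-v')\big)=0\qquad\text{for }t<s<t+d .$$

For $t=0$, these equations say that $v-v'$ lies in a certain one-dimensional $\mathbb F_b$-subspace $\ell$. For general $t$, they say that $v-v'\in\alpha^{-t}\ell$. Over any $(n-1)/(b-1)$ consecutive stages, $\alpha^{-t}\ell$ runs through all one-dimensional subspaces, so every pair meets.

These stages split into at most $b(n-1)/(b-1)\le2n$ layers, and so they form a $2$-pass. By Theorem 3, $R(2)(n-1)/(b-1)$ stages express all of $SO(n)$. ∎
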